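# Momentum as a Frequency-Adaptive Stepsize for One-Hot Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum cannot accelerate SGD on one-hot data, but it does treat rare and frequent features differently. We ask whether it can replace a frequency-adaptive stepsize. We weigh bias against variance through the risk under a slowly drifting target. In this setting, a stepsize proportional to $\lambda^{-1/2}$ on a feature of frequency $\lambda$ is asymptotically optimal among all algorithms. Let $\mathrm{eff}(\lambda)$ be this optimal risk divided by the risk of a given method. We show that (i) every momentum method with time-invariant scalar coefficients and arbitrary memory obeys the sharp conservation law $\int \mathrm{eff}(\lambda)\,d\lambda/\lambda\le 2\pi^2$ on every interval where it is stable; and (ii) up to a constant factor, this budget can be divided among frequency scales at will. Over frequencies in $[1/\kappa,1]$, the best possible worst-case loss factor is $(1+o(1))\ln\kappa/(2\pi^2)$, with or without averaging. The corresponding factor is $\Theta(\kappa^{1/4})$ for the iterates of SGD and $\Theta(\kappa^{1/8})$ for those of accelerated SGD. On Zipf data with exponent $a>1$, $a\ne2$, momentum matches the adaptive stepsize up to a constant, while SGD loses a polynomial factor.

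## 1 Introduction

Momentum is usually studied as a way to speed up gradient methods. For linear regression, Li et al. (2023) compared accelerated SGD (ASGD) with SGD in each eigen-subspace of the data covariance. Their bounds show a trade: ASGD removes bias faster on small eigenvalues, removes it more slowly on large ones, and pays extra variance.

Their analysis also covers one-hot inputs, whose eigenvalues are the feature frequencies. Acceleration is impossible there, because a feature must be seen before it can be learned (Jain et al., 2018). However, the coefficient that controls the noise in their one-hot analysis is
$$\frac\delta2+\frac{(1+c)(q-\delta)}{2(1-c^2+c\lambda(q+c\delta))},$$
with $c,q,\delta$ as in Section 3. For SGD this is half the stepsize. For ASGD it decreases with the frequency $\lambda$. Li et al. only use its maximum. Read as a function of $\lambda$, it suggests that momentum gives rare features larger stepsizes without counting them, much as AdaGrad does (Duchi et al., 2011). This raises the question:

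> How well can momentum imitate a frequency-adaptive stepsize, and must a gain at one frequency be paid for at another?

**Contributions.**

- We prove a conservation law for all time-invariant momentum methods. The area under the efficiency curve, on a logarithmic frequency axis, is at most $2\pi^2$, and this constant is sharp. The supremum for SGD is $2\pi$.
- We prove a converse: up to a constant factor, the area can be placed on any frequency scales. We also determine the optimal loss factor over a range of frequencies, including its leading constant, and show that averaging does not improve it.
- We derive matching instance-dependent bounds, and we determine the loss factors of SGD, heavy ball and ASGD.

**Notation.** For a real power series $F$, $\|F\|^2$ is the sum of its squared coefficients. The Hardy space $\mathcal H^2$ consists of the series with $\|F\|<\infty$. Complex square roots are principal. We write $\asymp$ for equality up to constant factors.

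## 2 Related Work

One-hot regression was analyzed for SGD by Zou et al. (2021) and for ASGD by Li et al. (2023). Everett and Paquette (2026) study momentum with sparse updates and show that it increases the critical batch size of a vocabulary. The gains in the present paper occur at batch size one.

Splitting tracking error into a noise term and a lag term is classical (Widrow et al., 1976), as is the design of matrix gains for slow drift (Benveniste et al., 1990). Results on momentum in this regime are mostly negative. With small stepsizes it acts like a rescaled stepsize (Yuan et al., 2016), and it can track worse than SGD (Sahu et al., 2026). Mohammadi et al. (2022) prove trade-offs between noise amplification and convergence rate for two-step methods.

The closest work in technique is Yarotsky (2025). He represents SGD with memory by a transfer function, computes its noise by Parseval's identity, and approximates power-law memory with geometrically spaced buffers. We use all three ideas. His methods learn eigenvalue $\lambda$ on the time scale $\lambda^{-1/\theta}$ with $\theta<2$, and he observes that noise is amplified as $\theta$ increases. The AdaGrad profile corresponds to the excluded endpoint $\theta=2$, whose exact price we determine. Our upper bounds use the aggregated momentum of Lucas et al. (2019).

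Our conservation law is in the spirit of the integral constraints of Bode (1945). Its proof uses the conformal map from gain-margin theory (Tannenbaum, 1980), a theory that Ugrinovskii et al. (2023) applied to deterministic convergence rates. To our knowledge, the law itself is new.

## 3 Preliminaries

### 3.1 Linear Regression and Momentum Methods

At step $t\ge1$ the learner holds $\mathbf u_t\in\mathbb R^d$, observes $(\mathbf x_t,y_t)$, and computes $\mathbf g_t=(y_t-\langle\mathbf u_t,\mathbf x_t\rangle)\mathbf x_t$. A *momentum method* is any rule
$$\mathbf u_t=\mathbf w_0+\sum_{1\le s<t}a_{t-s}\,\mathbf g_s$$
with fixed real coefficients $a_j$. We write $A(z)=\sum_{j\ge1}a_jz^j$.

An *averaged* method computes the same gradients but reports $\hat{\mathbf u}_t=\mathbf w_0+\sum_{s<t}\hat a_{t-s}\mathbf g_s$. The series $\hat A(z)=\sum_{j\ge1}\hat a_jz^j$ is arbitrary, so this covers tail averages over a moving window and exponential averages.

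We use three examples.

- **SGD** with stepsize $\eta$ has $A=\eta z/(1-z)$.
- **ASGD** can be written as $\mathbf m_t=c\,\mathbf m_{t-1}+(q-\delta)\mathbf g_t$ and $\mathbf u_{t+1}=\mathbf u_t+\delta\mathbf g_t+\mathbf m_t$. We put $q=c\delta+(1-c)\eta$ and allow $0\le c<1$, $0<\eta\le1$ and $0\le\delta\le\eta$. This contains the one-hot parameter range of Li et al. Stochastic heavy ball (SHB) is the case $\delta=0$.
- **Aggregated momentum** keeps buffers $\mathbf m^{(l)}_t=c_l\mathbf m^{(l)}_{t-1}+\mathbf g_t$ and sets $\mathbf u_{t+1}=\mathbf u_t+\sum_lq_l\mathbf m_t^{(l)}$.

All buffers start at zero.

### 3.2 Assumptions

The following two assumptions hold throughout.

**Assumption 3.1 (One-hot inputs).** The inputs are i.i.d. We have $\mathbf x_t=\mathbf e_i$ with probability $\lambda_i>0$, and $\mathbf x_t=\mathbf 0$ with the remaining probability, if any. Thus $\mathbf H=\mathbb E[\mathbf x\mathbf x^\top]=\mathrm{diag}(\lambda_i)$.

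**Assumption 3.2 (Noise and drift).** We have $y_t=\langle\mathbf w_t^*,\mathbf x_t\rangle+\epsilon_t$ and $\mathbf w_t^*=\mathbf w_0+\sum_{s\le t}\boldsymbol\zeta_s$. The variables $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\boldsymbol\zeta_t\sim\mathcal N(\mathbf 0,\nu^2\mathbf I)$ are independent of each other and of the inputs. Here $\sigma,\nu>0$, and we set $\tau=\nu/\sigma$.

### 3.3 Risk and Efficiency

For a frequency $\lambda\in(0,1]$, let $S_\lambda=1/(1+\lambda A)$ and $T_\lambda=1-S_\lambda$. Define
$$V(\lambda)=\|T_\lambda\|^2,\qquad B(\lambda)=\Big\|\frac{S_\lambda}{1-z}\Big\|^2,\qquad J(\lambda)=V(\lambda)+\tau^2\lambda B(\lambda).$$
The coefficients of $S_\lambda/(1-z)$ are the errors of the method with exact gradients, a fixed target and unit initial error. We call the method *stable at $\lambda$* if $B(\lambda)<\infty$.

For an averaged method, define $\hat V,\hat B,\hat J$ in the same way from $\hat T_\lambda=\lambda\hat AS_\lambda$ and $\hat S_\lambda=1-\hat T_\lambda$.

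**Lemma 3.3.** The limit $R(\lambda_i)=\lim_t\lambda_i\mathbb E(\mathbf u_t-\mathbf w_t^*)_i^2$ exists in $(0,\infty]$. It equals
$$R(\lambda)=\frac{\sigma^2V(\lambda)+\nu^2\lambda B(\lambda)}{1-(1-\lambda)V(\lambda)/\lambda}\tag{3.1}$$
if the method is stable at $\lambda$ and the denominator is positive, and it is infinite otherwise. For an averaged method the limit is $\hat R=\sigma^2\hat J+(1-\lambda)\hat VR/\lambda$, with $0\cdot\infty=0$.

The total risk is $\mathrm{Risk}(\mathbf H)=\lim_t\mathbb E\|\mathbf u_t-\mathbf w^*_t\|_{\mathbf H}^2=\sum_iR(\lambda_i)$.

Both terms of (3.1) come from the problem without drift. The first is its limiting variance error. The second is $\nu^2$ times its bias error summed over time, for unit initial error. The drift only sets the exchange rate between the two.

For SGD with $0<\eta<2$, formula (3.1) becomes
$$R(\lambda)=\frac{\sigma^2\eta\lambda+\nu^2/\eta}{2-\eta}.\tag{3.2}$$
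The frequency-adaptive stepsize $\eta=\tau/\sqrt\lambda$ therefore gives $R(\lambda)\sim\sigma\nu\sqrt\lambda$ as $\tau/\sqrt\lambda\to0$. A standard Kalman filter argument shows that nothing does better.

**Lemma 3.4.** Every estimator $\tilde{\mathbf u}_t$ based on the first $t-1$ samples satisfies $\liminf_t\lambda_i\mathbb E(\tilde{\mathbf u}_t-\mathbf w_t^*)_i^2\ge\sigma\nu\sqrt{\lambda_i}$.

We accordingly define the *efficiency* and the *loss factor* by
$$\mathrm{eff}(\lambda)=\frac{\sigma\nu\sqrt\lambda}{R(\lambda)}\in[0,1],\qquad \mathrm{Loss}_\kappa=\sup_{\lambda\in[1/\kappa,1]}\frac1{\mathrm{eff}(\lambda)}.$$
For averaged methods, $\hat R$ replaces $R$. Since $V\le J$, formula (3.1) gives
$$\frac{\tau\sqrt\lambda}{J(\lambda)}-\frac{\tau}{\sqrt\lambda}\le\mathrm{eff}(\lambda)\le\frac{\tau\sqrt\lambda}{J(\lambda)}\tag{3.3}$$
for every momentum method.

## 4 Main Results

### 4.1 The Conservation Law and Its Converse

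**Theorem 4.1.** If a momentum method is stable at every point of an interval $I\subset(0,1]$, then for all $\sigma,\nu>0$,
$$\int_I\mathrm{eff}(\lambda)\,\frac{d\lambda}{\lambda}\le2\pi^2 .$$

The theorem places no restriction on the memory of the method or the signs of its coefficients.

**Remark 4.2.** By (3.2), the efficiency of SGD is a single bump, whose area over $(0,\infty)$ is $(2-\eta)\pi$. Thus momentum enlarges the available area by at most a factor $\pi$. Its polynomial advantage comes from moving the area, as the next theorem shows.

**Parameter choice.** Given nodes $\beta_l>0$ and weights $k_l>0$, we run aggregated momentum with
$$c_l=\frac{2-\tau\beta_l}{2+\tau\beta_l},\qquad q_l=\frac{\tau^2k_l(1+c_l)}2.\tag{4.1}$$
We divide the frequencies into bands $I_j=(4^{-j-1},4^{-j}]$.

**Theorem 4.3.** Let $\tau\le1/2$, and let $h_0,\dots,h_n\ge0$ have sum at most $1$. Place weight $h_j$ at node $2^{-j}$, omitting zero weights, and place weight $1$ at node $2^{-n-1}$. The resulting method is stable on $(0,1]$, and
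$$\mathrm{eff}(\lambda)\ge\frac{h_j}{360}-\frac\tau{\sqrt\lambda}\qquad\text{for }\lambda\in I_j,\ 0\le j\le n.$$

When the area is spread evenly over a long range, no constant factor is lost.

**Theorem 4.4.**

(a) Every momentum method has $\mathrm{Loss}_\kappa\ge\ln\kappa/(2\pi^2)$.

(b) Every averaged method has $\mathrm{Loss}_\kappa\ge(1-o(1))\ln\kappa/(2\pi^2)$ as $\kappa\to\infty$, uniformly over methods and over $\sigma,\nu$.

(c) Fix $\varepsilon_0>0$, and let $\kappa\to\infty$ with $\tau\sqrt\kappa\ln\kappa\to0$. Then aggregated momentum with $O_{\varepsilon_0}(\ln\kappa)$ buffers eventually achieves $\mathrm{Loss}_\kappa\le(1+\varepsilon_0)\ln\kappa/(2\pi^2)$.

Part (c) shows that the constant in Theorem 4.1 cannot be reduced. Its drift condition says that the adaptive stepsize of the rarest feature is $o(1/\ln\kappa)$.

### 4.2 Implication for a Given Distribution

Define
$$m_j=\sum_{i:\lambda_i\in I_j}\sqrt{\lambda_i},\qquad \mathcal C(\mathbf H)=\Big(\sum_j\sqrt{m_j}\Big)^2.$$
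For slow drift, adaptive stepsizes attain risk $\sigma\nu\sum_jm_j$. For momentum, this sum is replaced by $\mathcal C(\mathbf H)$, provided the method must tolerate a constant-factor error in the overall frequency scale.

**Corollary 4.5.** For every $\mathbf H$ and all sufficiently small $\tau$,
$$\frac{\sigma\nu\,\mathcal C(\mathbf H)}{57}\le\inf\sup_{r\in[1/4,1]}\mathrm{Risk}(r\mathbf H)\le1440\,\sigma\nu\,\mathcal C(\mathbf H),$$
where the infimum is over momentum methods stable on $(0,1]$.

**Corollary 4.6.** Let $\lambda_i\propto i^{-a}$ for $i\le d$, with $a>1$ and $\sum_i\lambda_i=1$. For sufficiently small $\tau$, the optimal risks divided by $\sigma\nu$ have the following orders in $d$.

| Method | $1<a<2$ | $a=2$ | $a>2$ |
|---|---|---|---|
| SGD | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ |
| Momentum, in the sense of Corollary 4.5 | $d^{1-a/2}$ | $\ln^2d$ | $1$ |
| All algorithms | $d^{1-a/2}$ | $\ln d$ | $1$ |

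## 5 Comparison between ASGD and SGD

We next locate the standard methods between SGD and the optimum of Theorem 4.4.

**Theorem 5.1.** Let $\kappa\to\infty$ and $\tau\le1/\kappa$. With optimally chosen parameters:

(a) SGD and SHB have $\mathrm{Loss}_\kappa=\Theta(\kappa^{1/4})$.

(b) ASGD has $\mathrm{Loss}_\kappa=\Theta(\kappa^{1/8})$.

(c) SGD with arbitrary averaging has $\mathrm{Loss}_\kappa\ge\kappa^{1/8}/32$.

The bound in (b) is attained by $\eta=\tau\kappa^{3/8}$, $\delta=\tau\kappa^{1/8}$ and $1-c=\tau\kappa^{-3/8}$. The stepsize $\eta$ is the adaptive stepsize at frequency $\kappa^{-3/4}$, and $\delta$ is the adaptive stepsize at frequency $\kappa^{-1/4}$. ASGD switches between them at $\lambda=(1-c)/\delta=\kappa^{-1/2}$, which is the cutoff defining $\hat k$ in Li et al. (2023).

ASGD thus acts as a two-level adaptive stepsize. By (c), averaging the iterates of SGD still leaves a polynomial gap to the optimum.

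## 6 Proof Sketch

The main difficulty is that Theorem 4.1 concerns methods of arbitrary order, so there is no transition matrix of fixed size to diagonalize. The proof has three steps.

1. **A fixed mass.** A method cannot react to a change in the target before seeing it. This forces a certain integral of $\operatorname{Im}S_\lambda$ over the unit circle to equal $1$. Cauchy–Schwarz turns that identity into an upper bound on $\mathrm{eff}(\lambda)$.
2. **A positive real function.** Stability on an interval means that $A$ omits a segment. Hence a square root $\Phi$ of a Möbius transform of $A$ has positive real part. Integrating over $\lambda$ bounds the area by
$$8\int_0^\infty\frac{\operatorname{Re}\Phi(ix)}{1+x^2|\Phi(ix)|^2}\,dx.$$
3. **A quarter turn.** A superharmonicity argument bounds this integral by $\pi/2$ times the total increase of $\arctan(s\Phi(s))$ along $s>0$. That increase is at most $\pi/2$.

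The construction for Theorem 4.4(c) spends this quarter turn at constant speed in $\ln s$.

## 7 Conclusion

On one-hot data, momentum is a frequency-adaptive stepsize with a budget of $2\pi^2$. It can match the optimal stepsize up to a constant when a bounded number of frequency scales dominate the risk. It must lose a logarithmic factor when all scales matter equally. Our upper bounds assume slow drift. Our lower bounds for momentum assume time-invariant coefficients, and we make no claim about time-varying ones.

## Appendix A: Proofs for Section 3

**Proof of Lemma 3.3.** Fix a coordinate of frequency $\lambda$. Let $X_t$ indicate that it is sampled at step $t$, and let $\Delta_t$ be its error. Its entry of $\mathbf g_t$ is $-\lambda\Delta_t+\xi_t$, where
$$\xi_t=\epsilon_tX_t-(X_t-\lambda)\Delta_t.$$
In generating functions, $\Delta=A(-\lambda\Delta+\xi)-\zeta/(1-z)$. Solving for $\Delta$, and then for the error $\hat\Delta$ of the averaged method, gives
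$$\Delta=\frac{T_\lambda}{\lambda}\xi-\frac{S_\lambda}{1-z}\zeta,\qquad \hat\Delta=\frac{\hat T_\lambda}{\lambda}\xi-\frac{\hat S_\lambda}{1-z}\zeta.$$

The sequence $\zeta_1,\xi_1,\zeta_2,\xi_2,\dots$ consists of martingale differences. With $P_t=\mathbb E\Delta_t^2$, we have $\mathbb E\xi_t^2=\lambda(\sigma^2+(1-\lambda)P_t)$. Let $p_j$ and $\rho_j$ be the coefficients of $S_\lambda/(1-z)$ and $T_\lambda$. Orthogonality gives
$$\lambda P_t=\nu^2\lambda\sum_{j=0}^{t-1}p_j^2+\sum_{j=1}^{t-1}\rho_j^2\big(\sigma^2+(1-\lambda)P_{t-j}\big).$$
By induction, $P_t$ is nondecreasing. By monotone convergence, its limit satisfies $\lambda P=\sigma^2J+(1-\lambda)VP$.

A finite solution requires $J<\infty$ and $(1-\lambda)V<\lambda$. Under these conditions, induction bounds $P_t$ by that solution. This proves (3.1). The same computation for $\hat\Delta$ gives $\hat R$. ∎

**Proof of Lemma 3.4.** Conditionally on the inputs, the coordinates are independent Gaussian state-space models. Let $\Sigma_t$ be the posterior variance of one coordinate of $\mathbf w_t^*$ given the first $t-1$ samples. Then
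$$\Sigma_{t+1}^{-1}=\varphi(\Sigma_t^{-1}+X_t/\sigma^2),\qquad \varphi(v)=\frac{v}{1+\nu^2v}.$$
The function $\varphi$ is increasing and concave. By Jensen's inequality, $\limsup_t\mathbb E\Sigma_t^{-1}$ is at most the positive fixed point $v$ of $v\mapsto\varphi(v+\lambda/\sigma^2)$.

This point satisfies $v(v+\lambda/\sigma^2)=\lambda/(\sigma\nu)^2$, so $v\le\sqrt\lambda/(\sigma\nu)$. The mean squared error of any estimator is at least $\mathbb E\Sigma_t\ge1/\mathbb E\Sigma_t^{-1}$. ∎

## Appendix B: Proof of the Lower Bounds

Write $z=e^{-i\theta}$ with $0<\theta<\pi$, and put $\omega=2\tan(\theta/2)$. Then
$$2\,\frac{1-z}{1+z}=i\omega,\qquad|1-z|\le\omega,\qquad d\theta\le d\omega.$$
Let $\mathsf M[f]=\frac1\pi\int_0^\pi f\,d\theta$. Boundary values are nontangential limits, taken almost everywhere. For real $F\in\mathcal H^2$, we have $\|F\|^2=\mathsf M[|F|^2]$ and $F(0)=\mathsf M[\operatorname{Re}F]$.

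For a stable frequency $\lambda$, define
$$f_\lambda=\frac{2\operatorname{Im}S_\lambda}{\omega},\qquad W_\lambda=|T_\lambda|^2+\frac{\tau^2\lambda|S_\lambda|^2}{|1-z|^2},\qquad\Gamma(\lambda)=\tau\sqrt\lambda\;\mathsf M\Big[\frac{f_\lambda^2}{W_\lambda}\Big].$$
Parseval's identity and the mean value formula for $F=(1+z)S_\lambda/(1-z)$ give
$$\mathsf M[W_\lambda]=J(\lambda),\qquad\mathsf M[f_\lambda]=1.\tag{B.1}$$
Since $\operatorname{Im}S_\lambda=\operatorname{Im}(S_\lambda\overline{T_\lambda})$, the AM–GM inequality gives $W_\lambda\ge\tau\sqrt\lambda\,|f_\lambda|$. Hence
$$J(\lambda)\ge\tau\sqrt\lambda.\tag{B.2}$$

### B.1 Proof of Theorem 4.1

We need two lemmas, which are proved in Appendix E.

**Lemma B.1.** For $0<a<b$ and nonreal $Y$,
$$\frac1{2\pi}\int_a^b\frac{(\operatorname{Im}Y)^2}{|t+Y|^2}\frac{dt}{\sqrt t}\le\operatorname{Re}\sqrt{\frac{Y+a}{1+Y/b}}.$$

**Lemma B.2.** Let $\Phi$ be holomorphic with positive real part on $\operatorname{Re}s>0$, and real for $s>0$. Then
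$$\int_0^\infty\frac{\operatorname{Re}\Phi(ix)}{1+x^2|\Phi(ix)|^2}\,dx\le\frac{\pi^2}4.$$

By (B.1) and Cauchy–Schwarz, $\tau\sqrt\lambda/J(\lambda)\le\Gamma(\lambda)$. In view of (3.3), it suffices to prove
$$\int_I\Gamma(\lambda)\frac{d\lambda}\lambda\le2\pi^2.\tag{B.3}$$
By monotone convergence, we may assume that $I=[\mu,L]$ with $0<\mu<L$.

Each $S_\lambda$ with $\lambda\in I$ is holomorphic in the unit disc. Therefore $A=(1/S_\mu-1)/\mu$ is meromorphic there, and the identity $(1+\lambda A)S_\lambda=1$ shows that $A$ omits $[-1/\mu,-1/L]$. The Möbius map $A\mapsto(A+1/L)/(1+\mu A)$ sends this segment onto $[-\infty,0]$. Hence
$$\Phi=\sqrt{\frac{A+1/L}{1+\mu A}},$$
viewed as a function of $s=\frac2\tau\frac{1-z}{1+z}$, satisfies the hypotheses of Lemma B.2. The boundary values of $A$ are finite almost everywhere, because $S_\mu$ is a nonzero element of $\mathcal H^2$.

On the circle,
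$$\operatorname{Im}S_\lambda=-\lambda|S_\lambda|^2\operatorname{Im}A,\qquad W_\lambda\ge|S_\lambda|^2\big(\lambda^2|A|^2+\tau^2\lambda/\omega^2\big).$$
Put $x=\omega/\tau$, so that $s=ix$ and $d\theta\le\tau\,dx$. Tonelli's theorem gives
$$\int_\mu^L\Gamma(\lambda)\frac{d\lambda}{\lambda}\le\int_0^\infty Q(x)\,dx,\qquad Q(x)=\frac4\pi\int_\mu^L\frac{\sqrt\lambda\,(\operatorname{Im}A)^2\,d\lambda}{|1+\lambda A|^2(1+\lambda x^2|A|^2)}.$$

Points where $A$ is real contribute nothing, so fix $x$ with $A$ nonreal. For $v>0$,
$$\frac1{1+v}=\min_{r\in\mathbb R}\Big\{(1-r)^2+\frac{r^2}{v}\Big\}.\tag{B.4}$$
Thus $Q(x)\le(1-r)^2Q_1+r^2Q_2/x^2$ for every $r$, where
$$Q_1=\frac4\pi\int_\mu^L\frac{\sqrt\lambda(\operatorname{Im}A)^2}{|1+\lambda A|^2}d\lambda=\frac4\pi\int_{1/L}^{1/\mu}\frac{(\operatorname{Im}A)^2}{|t+A|^2}\frac{dt}{\sqrt t}\le8\operatorname{Re}\Phi,$$
$$Q_2=\frac4\pi\int_\mu^L\frac{(\operatorname{Im}A^{-1})^2}{|\lambda+A^{-1}|^2}\frac{d\lambda}{\sqrt\lambda}\le8\operatorname{Re}\frac1\Phi=\frac{8\operatorname{Re}\Phi}{|\Phi|^2}.$$
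The two inequalities are Lemma B.1 with $Y=A$ and $Y=1/A$, respectively.

Minimizing over $r$ with (B.4) yields
$$Q(x)\le\frac{8\operatorname{Re}\Phi(ix)}{1+x^2|\Phi(ix)|^2}.$$
Lemma B.2 now proves (B.3). ∎

### B.2 Proof of Theorem 4.4(a) and (b)

For (a), a finite loss factor implies stability on $[1/\kappa,1]$. Theorem 4.1 then gives $\ln\kappa/\mathrm{Loss}_\kappa\le2\pi^2$.

For (b), the idea is that the averaging must keep up with the most frequent features. It therefore has little effect on the much slower time scales of rare features.

**Lemma B.3.** Suppose an averaged method has $\mathrm{Loss}_\kappa=C<\infty$. Then its underlying momentum method is stable on $[1/\kappa,1)$. Moreover, for $0<\varepsilon\le1/2$,
$$\Gamma(\lambda)\ge\frac{(1-\varepsilon)^6}C\qquad\text{whenever }\ \frac1\kappa\le\lambda\le\Big(\frac{\varepsilon^2}{2C}\Big)^4.$$

*Proof.* Lemmas 3.3 and 3.4 give $C\ge1$ and $\hat J(\lambda)\le C\tau\sqrt\lambda$ on $[1/\kappa,1]$. In particular $\hat A\ne0$, so $\hat V>0$. The formula for $\hat R$ then forces $R(\lambda)<\infty$ for $\lambda<1$, which proves stability.

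Let $G=\hat T_1=\hat A/(1+A)$. Then $\hat T_\lambda=G\,(1-(1-\lambda)S_\lambda)$, and therefore
$$(1-\lambda)GS_\lambda=\hat S_\lambda-(1-G),\qquad(1-\lambda)GT_\lambda=\hat T_\lambda-\lambda G.\tag{B.5}$$
Let $E=\{\theta:|1-G|\le\varepsilon\}$. We have
$$(1-\lambda)(1-\varepsilon)\sqrt{\mathsf M[1_EW_\lambda]}\le\sqrt{\hat J(\lambda)}+\sqrt{\lambda\hat J(1)}\le(1+\varepsilon)\sqrt{C\tau\sqrt\lambda},\tag{B.6}$$
where the first inequality follows from (B.5) and Minkowski's inequality, and the second uses $\lambda^{1/4}\le\varepsilon$.

On $E$, we have $(1-\lambda)S_\lambda=\hat S_\lambda-\hat T_\lambda(1-G)/G$ and $|G|\ge\varepsilon$. Off $E$, we have $|\operatorname{Im}\hat S_\lambda|\le|\hat T_\lambda|$ and $|1-G|>\varepsilon$. In both cases,
$$\big|\operatorname{Im}\hat S_\lambda-(1-\lambda)1_E\operatorname{Im}S_\lambda\big|\le|\hat T_\lambda|\,|1-G|/\varepsilon.$$
The argument for (B.1) also gives $\mathsf M[2\operatorname{Im}\hat S_\lambda/\omega]=1$. By Cauchy–Schwarz,
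$$(1-\lambda)\mathsf M[1_Ef_\lambda]\ge1-\frac2\varepsilon\sqrt{\hat V(\lambda)\hat B(1)}\ge1-\frac{2C\lambda^{1/4}}\varepsilon\ge1-\varepsilon.\tag{B.7}$$
Finally, $\mathsf M[1_Ef_\lambda]^2\le\mathsf M[1_EW_\lambda]\,\Gamma(\lambda)/(\tau\sqrt\lambda)$. Substituting (B.6) and (B.7) proves the lemma. ∎

To prove (b), we may assume $C\le\ln\kappa$. Take $\varepsilon=1/\ln\kappa$ and apply (B.3) on the interval in Lemma B.3. For large $\kappa$ this gives
$$C\ge\Big(1-\frac1{\ln\kappa}\Big)^6\,\frac{\ln\kappa-4\ln(2\ln^3\kappa)}{2\pi^2}.\qquad∎$$

## Appendix C: Proof of the Upper Bounds

With the parameters in (4.1) and $s=\frac2\tau\frac{1-z}{1+z}$, aggregated momentum has
$$A=\frac z{1-z}\sum_l\frac{q_l}{1-c_lz}=\frac{\tau^2z}{(1-z)^2}K(s),\qquad K(s)=\sum_l\frac{k_ls}{s+\beta_l}.$$
For $x>0$, every term of $K(ix)$ lies in the first quadrant, and
$$\operatorname{Im}K(ix)=\sum_l\frac{k_l\,x\beta_l}{x^2+\beta_l^2}>0.$$

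**Lemma C.1.** Let $0<\varepsilon\le1/2$ and $M\ge1$. Suppose that $\sum_lk_l\le M$ and $\tau^2M\le\varepsilon$. Then the method is stable on $(0,1]$. If some node $\beta_l\le\sqrt\lambda$ has weight at least $2/M$, then
$$\frac{J(\lambda)}{\tau\sqrt\lambda}\le\frac{18M^2}{\varepsilon^2}+(1+5\varepsilon)\sup_{\frac{1}{2M}\le \frac{x}{\sqrt\lambda}\le3M}\frac{\sqrt{|K(ix)|}\,(1+|K(ix)|)}{2\operatorname{Im}K(ix)}.$$

*Proof.* **Stability.** Consider the polynomial
$$\chi_\lambda(z)=(1-z)(1+\lambda A)\prod_l(1-c_lz).$$
At $\lambda=0$, its only zero in the closed disc is the simple zero $1$. For small $\lambda>0$, that zero moves to $1+\lambda\sum_lq_l/(1-c_l)+O(\lambda^2)$, outside the disc.

No zero meets the unit circle for $\lambda\in(0,1]$. Indeed, $\chi_\lambda(1)>0$, and $1+\lambda A(-1)=1-\lambda\tau^2\sum_lk_l/4>0$, and $A$ is nonreal elsewhere on the circle. By continuity, $\chi_\lambda$ has no zero in the closed disc. Hence $S_\lambda/(1-z)=\prod_l(1-c_lz)/\chi_\lambda$ belongs to $\mathcal H^2$.

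**Setup.** Put $x=\omega/\tau$, $y=|1-z|/\tau=x\cos(\theta/2)$ and $K=K(ix)$. On the circle $A=-K/y^2$, so
$$W_\lambda=\frac{\lambda^2|K|^2+\lambda y^2}{|y^2-\lambda K|^2}=f_\lambda\cdot\frac{\tau x\,(1+\lambda|K|^2/y^2)}{2\operatorname{Im}K},\qquad f_\lambda\ge0.\tag{C.1}$$
The hypotheses and the first-quadrant property give
$$M^{-1}\min\{1,y/\sqrt\lambda\}\le|K|\le M.\tag{C.2}$$

**Away from resonance.** Suppose $|y^2-\lambda K|\ge\varepsilon y^2$. Then $|y^2-\lambda K|\ge\frac\varepsilon3(y^2+\lambda|K|)$. Applying (C.2) separately for $y\le\sqrt\lambda$ and $y>\sqrt\lambda$ gives
$$W_\lambda\le18M^2\varepsilon^{-2}\min\{1,\lambda/y^2\}.$$
Since $y\ge2\theta/(\pi\tau)$, these points contribute at most $18M^2\varepsilon^{-2}\tau\sqrt\lambda$ to $\mathsf M[W_\lambda]$.

**Near resonance.** At all other points, $(1-\varepsilon)y^2\le\lambda|K|\le(1+\varepsilon)y^2$. By (C.2),
$$\frac{\sqrt\lambda}{2M}\le y\le\sqrt{2M\lambda}.$$
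Hence $\sin^2(\theta/2)=\tau^2y^2/4\le\varepsilon/2$, which gives $y\le x\le(1+\varepsilon)y$. So $x$ lies in the range of the supremum. Also,
$$x\Big(1+\frac{\lambda|K|^2}{y^2}\Big)\le\frac{(1+\varepsilon)^2}{\sqrt{1-\varepsilon}}\sqrt{\lambda|K|}\,(1+|K|)\le(1+5\varepsilon)\sqrt{\lambda|K|}\,(1+|K|).$$
Insert this into (C.1) and integrate, using $f_\lambda\ge0$ and $\mathsf M[f_\lambda]=1$. ∎

**Proof of Theorem 4.3.** Apply Lemma C.1 with $M=2$ and $\varepsilon=1/2$. The efficiency bound is trivial if $h_j=0$. Otherwise, for $\lambda\in I_j$, every $x$ in the supremum satisfies $2^jx\in[1/8,6]$. Hence $\operatorname{Im}K(ix)\ge h_j/9$, and
$$\frac{J(\lambda)}{\tau\sqrt\lambda}\le288+\frac{67}{h_j}\le\frac{360}{h_j}.$$
Now use (3.3). ∎

**Proof of Theorem 4.4(c).** Fix $\varepsilon\in(0,1/4)$ and let $U=\frac12\ln\kappa$. Define
$$\alpha(u)=\frac\pi2-2\varepsilon+\frac{(\pi-8\varepsilon)u}{2U},\qquad k(u)=\tan^2\alpha(u).$$
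Take the grid $u_l=-U-\sqrt U+l\varepsilon$, ending at the first point beyond $\sqrt U$. It has $O(U/\varepsilon)$ points. For large $U$, the function $\alpha$ stays in $[\varepsilon,\pi/2-\varepsilon]$ over the whole grid.

Use nodes $\beta_l=e^{u_l}$, with weights $k_0=k(u_0)$ and $k_l=k(u_l)-k(u_{l-1})$ for $l\ge1$. Since $\tau\to0$, Lemma C.1 eventually applies with $M=2\cot^2\varepsilon$ to every $\lambda\in[1/\kappa,1]$. Its supremum involves only $x=e^u$ with $-U-\ln(2M)\le u\le\ln(3M)$. The following two estimates are uniform over these $u$.

First,
$$\Big|\frac{ix}{ix+\beta_l}-1_{\{u_l\le u\}}\Big|\le e^{-|u-u_l|}.$$
We also have $k_l=O_\varepsilon(1/U)$ for $l\ge1$, and $u-u_0\to\infty$. Therefore $K(ix)=k(u)+o(1)$.

Second, $k_l=(1+o(1))\varepsilon k'(u)$ whenever $|u_l-u|\le\sqrt U/2$. Hence
$$\operatorname{Im}K(ix)=\sum_l\frac{k_l}{2\cosh(u-u_l)}\ge(1-o(1))\,\frac{\pi-\varepsilon}2\,k'(u).$$
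The inequality holds because $1/(2\cosh)$ is unimodal with integral $\pi/2$ and maximum $1/2$, so its Riemann sums of mesh $\varepsilon$ are at least $(\pi-\varepsilon)/2$.

Since $k'=2\sqrt k\,(1+k)\alpha'$, Lemma C.1 gives
$$\frac{J(\lambda)}{\tau\sqrt\lambda}\le O_\varepsilon(1)+\frac{1+5\varepsilon+o(1)}{(\pi-\varepsilon)(\pi-8\varepsilon)}\cdot\frac{\ln\kappa}2.$$
The term $\tau/\sqrt\lambda$ in (3.3) is $o(1/\ln\kappa)$ by assumption. Choosing $\varepsilon$ small in terms of $\varepsilon_0$ completes the proof. ∎

## Appendix D: Proofs of the Corollaries and the Comparison

**Proof of Corollary 4.5.** For the upper bound, let $h_j=\sqrt{m_j/\mathcal C(\mathbf H)}$ and $h_{-1}=0$. Apply Theorem 4.3 with the shares $(h_j+h_{j-1})/2$.

If $\lambda_i\in I_j$, then $r\lambda_i\in I_j\cup I_{j+1}$. Once $\tau\le h_j\sqrt{\lambda_i}/2880$ for all such pairs, we get $\mathrm{eff}(r\lambda_i)\ge h_j/1440$. The risk is then at most $1440\,\sigma\nu\sum_jm_j/h_j=1440\,\sigma\nu\,\mathcal C(\mathbf H)$, where the sum runs over nonempty bands.

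For the lower bound, let $\mathcal A_j=\int_{I_j\cup I_{j+1}}\mathrm{eff}(\lambda)\,d\lambda/\lambda$. Theorem 4.1 gives $\sum_j\mathcal A_j\le4\pi^2$. Draw $\ln r$ uniformly from $[-\ln4,0]$. For $\lambda_i\in I_j$, Jensen's inequality gives $\mathbb E[1/\mathrm{eff}(r\lambda_i)]\ge\ln4/\mathcal A_j$. Therefore
$$\mathbb E\,\mathrm{Risk}(r\mathbf H)\ge\sigma\nu\ln2\sum_j\frac{m_j}{\mathcal A_j}\ge\frac{\ln2}{4\pi^2}\,\sigma\nu\,\mathcal C(\mathbf H),$$
where the first inequality uses $\sqrt r\ge1/2$ and the second is Cauchy–Schwarz. Finally, $4\pi^2/\ln2<57$. ∎

**Proof of Corollary 4.6.** By (3.2), SGD has risk $(\sigma^2\eta+\nu^2d/\eta)/(2-\eta)$. Its minimum is of order $\sigma\nu\sqrt d$. By (3.2) and Lemma 3.4, the last row is the order of $\sum_i\sqrt{\lambda_i}$.

For the middle row, let $\lambda_d\in I_n$, so that $4^n\asymp d^a$. Counting indices gives $m_j=O(2^{j(2/a-1)})$. A matching lower bound holds for $j_0\le j<n$, where $j_0$ depends only on $a$. Sum $\sqrt{m_j}$ and apply Corollary 4.5. ∎

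**Proof of Theorem 5.1.** Put $b=c(1-\delta\lambda)\in[0,1)$ and $k=(1-c)\eta\lambda\in(0,1]$. For ASGD,
$$\frac{S_\lambda}{1-z}=\frac{1-cz}{\chi(z)},\qquad T_\lambda=\frac{\lambda z(q-c\delta z)}{\chi(z)},\qquad\chi(z)=1-(1+b-k)z+bz^2.$$
The polynomial $\chi$ has no zero in the closed disc. The variance formula for an ARMA(2,1) process states that
$$\Big\|\frac{n_0+n_1z}{\chi}\Big\|^2=\frac{(1+b)(n_0+n_1)^2-2kn_0n_1}{(1-b)\,k\,(2+2b-k)}.$$
Since $1+b\in[1,2]$ and $2+2b-k\in[1,4]$, we obtain, with absolute constants,
$$J(\lambda)\asymp\frac{\tau^2(1-c)/\eta+\big((1-c)\eta+c\tau^2\big)\lambda+cq\delta\lambda^2}{1-c+c\delta\lambda}.\tag{D.1}$$

*Lower bounds in (a) and (b).* Replace the numerator and denominator of (D.1) by their largest monomials. Up to an additive constant, $\ln(J/\sqrt\lambda)$ is then a piecewise linear function of $\ln\lambda$. Every slope has absolute value at least $1/2$. There are at most four pieces, and at most two if $c\delta=0$.

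On its longest piece within $[1/\kappa,1]$, this function changes by at least $\frac18\ln\kappa$, or by at least $\frac14\ln\kappa$ if $c\delta=0$. The lower bounds now follow from (B.2) and (3.3).

*Upper bounds in (a) and (b).* For (a), take $\eta=\tau\kappa^{1/4}$ in (3.2), and note that SHB with $c=0$ is SGD. For (b), the parameters in Section 5 eventually satisfy $c\ge1/2$ and $q\le2\delta$. By (D.1), for $\lambda\in[1/\kappa,1]$,
$$J(\lambda)=O\Big(\tau\,\frac{\kappa^{-3/4}+\lambda+\kappa^{1/4}\lambda^2}{\kappa^{-3/8}+\kappa^{1/8}\lambda}\Big)=O\big(\tau\sqrt\lambda\,\kappa^{1/8}\big).$$
Apply (3.3), using $\tau/\sqrt\lambda\le\kappa^{-1/2}$.

*Part (c).* Let $C<\infty$ be the loss factor. Stability forces $\eta>0$. For SGD, $\operatorname{Im}A=-\eta/\omega$ and $|A|=\eta/|1-z|$, so
$$0\le \frac{f_\lambda}{W_\lambda}\le\frac{2\eta}{\lambda\eta^2+\tau^2}.$$
By (B.1), $\Gamma(\lambda)\le2\tau\eta\sqrt\lambda/(\lambda\eta^2+\tau^2)$. It follows that $\Gamma(\lambda)\Gamma(\lambda')\le4\sqrt{\lambda/\lambda'}$.

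Take $\lambda=1/\kappa$ and $\lambda'=(8C)^{-4}$. If $\lambda'<\lambda$, then $C>\kappa^{1/4}/8$. Otherwise, Lemma B.3 with $\varepsilon=1/2$ gives $(64C)^{-2}\le256\,C^2\kappa^{-1/2}$. In both cases $C\ge\kappa^{1/8}/32$. ∎

## Appendix E: Auxiliary Lemmas

**Proof of Lemma B.1.** By conjugation, assume $\operatorname{Im}Y>0$. Write $Y+a=r_1e^{i\phi_1}$ and $Y+b=r_2e^{i\phi_2}$, where $0<\phi_2<\phi_1<\pi$. The Stieltjes transform of the arcsine law is
$$\frac1\pi\int_a^b\frac{dt}{(t+Y)\sqrt{(t-a)(b-t)}}=\frac1{\sqrt{Y+a}\,\sqrt{Y+b}}.$$
Take imaginary parts and use $(t-a)(b-t)\le bt$. The left side of the lemma is then at most
$$\frac{\sqrt b\,\operatorname{Im}Y}{2\sqrt{r_1r_2}}=\sqrt{\frac{br_1}{r_2}}\,\sin\frac{\phi_1}2\cos\frac{\phi_1}2\le\sqrt{\frac{br_1}{r_2}}\,\cos\frac{\phi_1-\phi_2}2.$$
The last expression is the right side of the lemma. ∎

**Proof of Lemma B.2.** The Schwarz–Pick inequality at the points $s$ and $\bar s$ gives $|\operatorname{Im}\Phi(s)|/|\Phi(s)|\le|\operatorname{Im}s|/|s|$. This is the inequality $|\arg\Phi(s)|\le|\arg s|$ of Brune (1931). Hence $Z(s)=s\Phi(s)$ has nonnegative imaginary part on the first quadrant.

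On the closed upper half-plane, the function $g(Z)=\operatorname{Im}Z/(1+|Z|^2)$ is bounded and nonnegative. Its Laplacian is $-8\operatorname{Im}Z/(1+|Z|^2)^3\le0$. Therefore
$$v(u,\vartheta)=g\big(Z(e^{u+i\vartheta})\big)$$
is bounded, nonnegative and superharmonic on the strip $0<\vartheta<\pi/2$. It vanishes on the lower edge. On the upper edge it has, almost everywhere, the limit
$$v^*(u)=\frac{x\operatorname{Re}\Phi(ix)}{1+x^2|\Phi(ix)|^2},\qquad x=e^u.$$

Apply the minimum principle for bounded superharmonic functions on narrower strips, and let their width increase to $\pi/2$. By Fatou's lemma, $v$ dominates the Poisson integral of its boundary values:
$$v(u,\vartheta)\ge\frac1\pi\int_{\mathbb R}\frac{\sin2\vartheta}{\cosh2(u-t)+\cos2\vartheta}\,v^*(t)\,dt.$$
Divide by $\vartheta$ and let $\vartheta\downarrow0$. Another application of Fatou's lemma gives
$$\frac d{du}\arctan Z(e^u)\ge\frac1\pi\int_{\mathbb R}\frac{v^*(t)}{\cosh^2(u-t)}\,dt.$$

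Now integrate over $u$. The left side contributes at most $\pi/2$, because $Z(e^u)>0$. The right side contributes $\frac2\pi\int v^*(t)\,dt$. Thus $\int v^*(t)\,dt\le\pi^2/4$, which is the claim after substituting $x=e^t$. ∎
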